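# Unavoidable Edge Effects and the Choice of Sites in Spatial Spectrum Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral density of a stationary field on the $d$-dimensional lattice is to be estimated from one realization at $n$ sites. The field is Gaussian, or linear in sub-Gaussian innovations, and its autocovariances obey a weighted absolute summability bound. We find the order of the minimax mean integrated squared error for every finite set of sites. When the weights are $q$-th powers of the lag length and $d>(1+\sqrt5)q$, an edge effect that no estimate can remove dominates on every rectangular grid. Surrounding a grid by coarser ones then improves the rate by a power of $n$. This removes the edge effect if $d<(2+2\sqrt2)q$. Otherwise no set of sites does so, and the best rate is $(n^{-2}\log n)^{2q/(2q+d)}$.

MSC: 62M30, 62M15, 62C20

Keywords: spectrum estimation; edge effect; minimax rate; thresholding; spatial design.

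## 1. INTRODUCTION

Consider a real, zero-mean, covariance stationary field $x_t$, $t\in\mathbb Z^d$, with autocovariances $\gamma_u$ and spectral density

$$f(\lambda)=(2\pi)^{-d}\sum_{u\in\mathbb Z^d}\gamma_ue^{-iu.\lambda},\qquad \lambda\in(-\pi,\pi]^d. \tag{1.1}$$

Put $|u|=\max_j|u_j|$, and suppose that for some $q>0$ and $L>0$

$$\sum_u|u|^q|\gamma_u|\le L. \tag{1.2}$$

The field is observed on a set $A$ of $n$ sites, called the design. Let $N_u$ be the number of $t$ for which both $t$ and $t+u$ are in $A$. If $N_u\ge1$, an unbiased estimate of $\gamma_u$ is

$$\bar c_u=N_u^{-1}\sum_{t,\,t+u\in A}x_tx_{t+u}. \tag{1.3}$$

The usual design is a rectangular grid with sides $n_1,\dots,n_d$. Dividing by $n$ instead of $N_u$ in (1.3) then causes the bias known as the edge effect. In parametric estimation, Guyon (1982) avoided it by using $\bar c_u$, and Dahlhaus and Künsch (1987) reduced it by tapering. Robinson (2005) studied kernel estimates of $f$ when the sum in (1.2) is finite for some $q\ge1$. He obtained an edge bias of order $\sum_jn_j^{-1}$, and lowered it to $O(\sum_jn_j^{-2})$ by tapering when $f$ has bounded second derivatives.

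In that work the edge effect is a defect of particular estimates. We ask whether some of it belongs to the data, so that no estimate can escape it, and if so whether it can be escaped by placing the $n$ sites differently.

At a single frequency there seems to be nothing to find. Kartsioukas, Stoev and Hsing (2023) showed, for Gaussian fields on a cube under a condition of type (1.2), that the mean squared error rate $n^{-2q/(2q+d)}$ of kernel estimates is minimax. The position changes when the whole function is wanted. We use the mean integrated squared error

$$\mathrm{MISE}(\hat f)=(2\pi)^dE\int(\hat f-f)^2d\lambda=\sum_uE|\hat\gamma_u-\gamma_u|^2, \tag{1.4}$$

where $\hat\gamma_u=\int\hat f(\lambda)e^{iu.\lambda}d\lambda$. Define

$$a_n=n^{-(2q+d)/(2q+2d)},\qquad e_n=\left(\frac{\log n}{n^2}\right)^{2q/(2q+d)}. \tag{1.5}$$

For linear fields with sub-Gaussian innovations and bounded variance, we show that the minimax MISE under (1.2) has order $a_n+\sum_jn_j^{-2q}$ on a rectangular grid, and order $a_n+e_n$ on the best design. The term $a_n$ is what would remain if every lag were observed $n$ times. The other terms are edge effects. The first dominates on a cube when $d/2q$ exceeds the golden ratio $(1+\sqrt5)/2$, and the second dominates when $d/2q\ge1+\sqrt2$.

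For example, take $q=1$ and $d=4$, as with spatio-temporal data. No kernel estimate with non-random bandwidths, tapered or not, has worst-case MISE of smaller order than $n^{-1/3}$. The best estimate on a cube attains $n^{-1/2}$, and the best design attains $n^{-3/5}$.

Behind these rates is an explicit formula, in terms of the $N_u$, for the order of the minimax MISE on an arbitrary design. General designs were treated by Romero and Speckbacher (2021), under uniform loss and for twice differentiable $f$. Their bounds involve the size, perimeter and diameter of the design, and do not match in general.

Several of our tools are familiar. The correlogram of a time series was thresholded by Paparoditis and Politis (2012). Soft thresholding and sparse two-point priors are the methods of Donoho and Johnstone (1994) for $\ell_1$ balls. Condition (1.2) is a periodic version of the condition of Barron (1993), and $a_n$ is known to be the minimax rate, up to logarithms, in the corresponding regression problem (Ma and Yang, 2026). Pair counts serve as a design criterion in geostatistics (Warrick and Myers, 1987). Combining a fine grid with a coarse one is the principle of nested arrays (Pal and Vaidyanathan, 2010), and Eldar, Li, Musco and Musco (2020) used such sets to estimate Toeplitz matrices from independent replications. As far as we know, the formula for arbitrary designs, the two critical dimensions and the rate $e_n$ are new.

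Section 2 proves the formula. Section 3 treats rectangular grids. Section 4 finds rate-optimal designs, including when $q$ is unknown and when the weights in (1.2) have product form. Section 5 gives some extensions.

## 2. ARBITRARY DESIGNS

Fix $K\ge2$ and $L>0$. More general weights than those in (1.2) will be allowed.

**Assumption 1:** $x_t=\sum_s\psi_s\varepsilon_{t-s}$, where $\sum_s\psi_s^2<\infty$ and the $\varepsilon_t$ are independent, with mean 0, variance 1 and $E\exp(\varepsilon_t^2/K^2)\le2$.

**Assumption 2:** $\gamma_0\le1$ and $\sum_u\omega_u|\gamma_u|\le L$, for given weights such that $\omega_0=0$, $\omega_u=\omega_{-u}\ge1$ for $u\ne0$, and $\omega_u\to\infty$ as $|u|\to\infty$.

Every zero-mean Gaussian field with a spectral density has the law of a field satisfying Assumption 1. Write

$$\rho(A)=\inf_{\hat f}\sup\mathrm{MISE}(\hat f),$$

where the infimum is over all estimates based on $\{x_t,t\in A\}$, and the supremum is over all fields satisfying Assumptions 1 and 2. For $\tau>0$ define

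$$U(\tau)=\{u:\tau\omega_u^2\le1\},\qquad S(\tau)=\sum_{u\in U(\tau)}N_u^{-1}\exp(-\tau^2\omega_u^2N_u), \tag{2.1}$$

with $1/0=\infty$, and put

$$\tau(A)=\inf\{\tau>0:S(\tau)\le\tau\}. \tag{2.2}$$

The zero lag contributes $1/n$ to $S(\tau)$, and is the only lag present when $\tau>1$. Thus $1/n\le\tau(A)\le1$. Because $S$ is non-increasing, for every $\tau>0$

$$\min\{\tau,S(\tau)\}\le\tau(A)\le\max\{\tau,S(\tau)\}. \tag{2.3}$$

In this section $c$ and $C$ are generic positive constants depending only on $K$ and $L$. We write $\|B\|$ and $\|B\|_F$ for the operator and Frobenius norms, and $x$ for the vector of observations. For $N_u\ge1$ define

$$\hat\gamma_u(s)=\mathrm{sign}(\bar c_u)\,(|\bar c_u|-C_1s)_+ . \tag{2.4}$$

**Lemma 1** *Under Assumptions 1 and 2, there is $C_1=C_1(K,L)$ such that, for $N_u\ge1$ and $0\le s\le2$,*

$$E\{\hat\gamma_u(s)-\gamma_u\}^2\le C\left\{\min(\gamma_u^2,s^2)+N_u^{-1}e^{-s^2N_u}\right\}. \tag{2.5}$$

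**Proof:** We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). For a finite vector $\varepsilon$ of innovations, a matrix $B$ and $z\ge0$, it states that

$$P\left\{|\varepsilon'B\varepsilon-E\varepsilon'B\varepsilon|>C(\|B\|_Fz^{1/2}+\|B\|z)\right\}\le2e^{-z}.$$

We have $x=G\varepsilon$, where $\|G\|^2=\|Exx'\|\le\sum_u|\gamma_u|\le1+L$. Also $\bar c_u=x'Jx/N_u$, where the zero-one matrix $J$ has $N_u$ ones, at most one in each row and column. Hence $B=G'JG/N_u$ has $\|B\|_F\le CN_u^{-1/2}$ and $\|B\|\le CN_u^{-1}$. These bounds remain true if only finitely many columns of $G$ are kept. Passing to the limit, $\xi=\bar c_u-\gamma_u$ satisfies

$$P\left[|\xi|>C_0\{(z/N_u)^{1/2}+z/N_u\}\right]\le2e^{-z} \tag{2.6}$$

for some $C_0=C_0(K,L)$. In particular $E\xi^4\le CN_u^{-2}$. Taking $C_1=6C_0$ and $z=2s^2N_u$ gives $P(|\xi|>C_1s)\le2\exp(-2s^2N_u)$.

If $|\xi|\le C_1s$, then $\hat\gamma_u(s)$ lies between 0 and $\gamma_u$, and within $2C_1s$ of $\gamma_u$. Since (2.4) is 1-Lipschitz in $\bar c_u$, it follows that always

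$$|\hat\gamma_u(s)-\gamma_u|\le\min(|\gamma_u|,2C_1s)+|\xi|\,1(|\xi|>C_1s).$$

Now square, and apply the Cauchy–Schwarz inequality to the last term. □

**Lemma 2** *Under Assumptions 1 and 2, $\rho(A)\ge c/n$. Further, let $V$ be a finite set of non-zero lags containing no pair $u,-u$, and let $0<p_u\le\frac12$ and $\theta_u>0$, $u\in V$, satisfy*

$$\omega_u\theta_u\le1,\qquad\sum_{u\in V}p_u\omega_u\theta_u\le1,\qquad N_u\theta_u^2\le2\log(1/p_u). \tag{2.7}$$

*Then $\rho(A)\ge c\sum_{u\in V}p_u\theta_u^2$.*

**Proof:** We start with two facts about testing. Let $P_i=\mathcal N(0,\Sigma_i)$, $i=0,1$, where both matrices have eigenvalues in $[\frac12,\frac32]$. The eigenvalues $\mu_k$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ satisfy $1+\mu_k\ge\frac13$, so the Kullback–Leibler divergence is

$$\mathrm{KL}(P_1,P_0)=\tfrac12\sum_k\{\mu_k-\log(1+\mu_k)\}\le\tfrac12\sum_k\frac{\mu_k^2}{1+\mu_k}\le6\|\Sigma_1-\Sigma_0\|_F^2. \tag{2.8}$$

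Next, if $0<p\le\frac12$ and $\mathrm{KL}(P_1,P_0)\le\frac12\log(1/p)$, then for every event $F$

$$(1-p)P_0(F)+pP_1(F^c)\ge p/8. \tag{2.9}$$

This is clear if $P_1(F)\le\frac12$. Otherwise the data processing inequality $\mathrm{KL}(P_1,P_0)\ge P_1(F)\log\{1/P_0(F)\}-\log2$ gives $P_0(F)\ge p/4$.

Suppose that some $\gamma_u$ differs by $h$ between $P_0$ and $P_1$. Let $F$ be the event that $\hat\gamma_u$ is nearer to the value under $P_1$. Then (2.9) implies

$$(1-p)E_0|\hat\gamma_u-\gamma_u|^2+pE_1|\hat\gamma_u-\gamma_u|^2\ge ph^2/32. \tag{2.10}$$

The first assertion follows with $p=\frac12$, from Gaussian white noises of variances $1$ and $1-n^{-1/2}/8$.

For the second, let $\eta_u$, $u\in V$, be independent Bernoulli variables with means $p_u$. Put

$$H=\Big\{\eta:\sum_{u\in V}\eta_u\omega_u\theta_u\le3\Big\},\qquad\delta=\tfrac16\min(L,\tfrac12).$$

To $\eta\in H$ attach the Gaussian field with $\gamma_0=1$, $\gamma_u=\gamma_{-u}=\delta\eta_u\theta_u$ for $u\in V$, and all other autocovariances zero. It has $\sum_u\omega_u|\gamma_u|\le\min(L,\frac12)$. Hence $(2\pi)^df$ takes values in $[\frac12,\frac32]$ and both assumptions hold.

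If two members of $H$ differ only in $\eta_u$, then by (2.7) and (2.8) their divergence is at most $12\delta^2N_u\theta_u^2\le\frac16\log(1/p_u)$. So (2.10) applies with $p=p_u$ and $h=\delta\theta_u$. By Markov's inequality, $\sum_{v\ne u}\eta_v\omega_v\theta_v\le2$ with probability at least $\frac12$, and then both values of $\eta_u$ give members of $H$. For each $u$ in turn, condition on the $\eta_v$, $v\neq u$. This gives

$$\sup\mathrm{MISE}(\hat f)\ge E\{1(\eta\in H)\,\mathrm{MISE}_\eta(\hat f)\}\ge\frac{\delta^2}{64}\sum_{u\in V}p_u\theta_u^2.\qquad□$$

**Theorem 1** *Under Assumptions 1 and 2, for every dimension $d$ and every design $A$,*

$$c\,\tau(A)\le\rho(A)\le C\,\tau(A), \tag{2.11}$$

*where $c$ and $C$ depend only on $K$ and $L$. The upper bound is attained, with $\tau=2\tau(A)$, by*

$$\hat f(\lambda)=(2\pi)^{-d}\sum_{u\in U(\tau)}\hat\gamma_u(\tau\omega_u)e^{-iu.\lambda}. \tag{2.12}$$

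**Proof:** Let $\tau=2\tau(A)$. Then $S(\tau)\le\tau\le2$, so on $U(\tau)$ we have $N_u\ge1$ and $\tau\omega_u\le\tau^{1/2}\le2$. Since $\min(\gamma_u^2,s^2)\le s|\gamma_u|$, Lemma 1 bounds the contribution of $U(\tau)$ to (1.4) by $C\{L\tau+S(\tau)\}$. The other lags contribute at most $\tau\sum_u\omega_u^2\gamma_u^2\le L^2\tau$. This proves the upper bound.

Now let $\tau=\tau(A)/2$, so that $S(\tau)>\tau$. By the first part of Lemma 2 we may suppose that $\tau>2/n$. Let $V$ contain one member of each pair $\pm u$ of non-zero lags in $U(\tau)$, and put $z_u=\tau^2\omega_u^2N_u$. Then

$$\sum_{u\in V}N_u^{-1}e^{-z_u}>\tau/4. \tag{2.13}$$

If $N_u\le\omega_u^2$ for some $u\in V$, apply Lemma 2 to that lag alone, with $p_u=\frac12$ and $\theta_u=1/\omega_u$. This gives $\rho(A)\ge c\omega_u^{-2}\ge c\tau$. Otherwise take

$$\theta_u=\max(N_u^{-1/2},\tau\omega_u),\qquad p_u=\tfrac12\kappa e^{-z_u}.$$

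By (2.13), $\kappa\in(0,1)$ can be chosen to make $\sum_Vp_u\theta_u^2=\tau/8$. We have $\omega_u\theta_u\le1$ and $N_u\theta_u^2=\max(1,z_u)\le2\log(1/p_u)$. Also $\omega_u\le\theta_u/\tau$, whence $\sum_Vp_u\omega_u\theta_u\le\frac18$. Thus (2.7) holds, and again $\rho(A)\ge c\tau$. □

All lower bounds in this paper use only Gaussian fields, so the rates are the same if Gaussianity is assumed.

## 3. RECTANGULAR GRIDS

We return to the weights in (1.2).

**Assumption 3:** $\omega_u=|u|^q$ for some $q>0$.

From now on constants may depend also on $d$ and $q$, and $n$ is taken sufficiently large. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

**Theorem 2** *Under Assumptions 1–3, every design has $\rho(A)\ge ca_n$. If $A$ is a rectangular grid with sides $n_1,\dots,n_d$, then*

$$\rho(A)\asymp a_n+\sum_{j=1}^dn_j^{-2q}. \tag{3.1}$$

*If in addition $M=\min_jn_j$ satisfies $M\to\infty$ and $a_nM^{2q}\to0$, then*

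$$\rho(A)\sim\tfrac12L^2M^{-2q}. \tag{3.2}$$

**Proof:** Put $m=n^{1/(2q+2d)}$, so that $a_n=m^d/n$ and $a_n^2n=m^{-2q}$. There are at least $m^d$ lags with $|u|\le m$, and all belong to $U(a_n)$. Since $N_u\le n$, each contributes at least $1/(en)$ to $S(a_n)$. The first assertion follows from (2.3) and Theorem 1. In the other direction, comparison with an integral shows that for every $b>0$

$$\sum_{u\in\mathbb Z^d}(bn)^{-1}\exp(-ba_n^2n|u|^{2q})=(bn)^{-1}\sum_ue^{-b(|u|/m)^{2q}}\le C_b\,a_n. \tag{3.3}$$

Let $A$ be a grid, let $0<\epsilon<1$, and put $R=(1-\epsilon)M$. For $|u|\le R$ we have $N_u=\prod_j(n_j-|u_j|)\ge\epsilon^dn$. Use (2.12) with $\tau=a_n$, but omit the lags with $|u|>R$. As in the proof of Theorem 1, and by (3.3), the lags with $|u|\le R$ contribute at most $C_\epsilon a_n$. The others have $\sum|\gamma_u|\le LR^{-q}$ and, by symmetry, $|\gamma_u|\le\frac12LR^{-q}$. Therefore

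$$\rho(A)\le C_\epsilon a_n+\tfrac12L^2(1-\epsilon)^{-2q}M^{-2q}. \tag{3.4}$$

Finally let $u$ be the lag of length $M$ along a shortest side, so that $N_u=0$. Put $h=\frac12\min(LM^{-q},1)$. Consider the two Gaussian fields of unit variance whose only other non-zero autocovariances are $\gamma_u=\gamma_{-u}=h$ and $\gamma_u=\gamma_{-u}=-h$ respectively. They give the data the same law, so

$$\rho(A)\ge2h^2. \tag{3.5}$$

Take $\epsilon=\frac12$ to obtain (3.1). Let $\epsilon\to0$ after $n\to\infty$ to obtain (3.2). □

Since $M\le n^{1/d}$, the edge term in (3.1) is at least $n^{-2q/d}$, and has this order on a cube. It is of larger order than $a_n$ on a cube precisely when $d^2-2qd-4q^2>0$, that is, when

$$d>(1+\sqrt5)q. \tag{3.6}$$

For $q=1$ the edge term has the order of the square of Robinson's (2005) untapered edge bias. Uniformly over (1.2), no correction can make the error smaller than that.

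The next result explains why this effect is invisible in the theory of kernel estimates on cubes. Call $\hat f$ quadratic if $\hat f(\lambda)=x'B(\lambda)x$, where $B(\lambda)$ is non-random and square integrable. This covers lag-window, tapered and multitaper estimates with non-random tuning parameters.

**Theorem 3** *Under Assumptions 1–3, every quadratic estimate on every design has*

$$\sup\mathrm{MISE}(\hat f)\ge cn^{-2q/(2q+d)}. \tag{3.7}$$

**Proof:** Put $R=n^{1/(2q+d)}$ and $h=\frac12\min(L,1)R^{-q}$. For $0<|u|\le R$ write $\mathrm{Re}\,\hat\gamma_u=x'B_ux$ with $B_u$ symmetric. Let $J_u$ be the zero-one matrix marking the pairs of sites that differ by $\pm u$, so that $\|J_u\|_F^2\le2n$. Compare standard Gaussian white noise with the field obtained from it by setting $\gamma_u=\gamma_{-u}=h$. The covariance matrices of $x$ are $I$ and $I+hJ_u$.

If $\mathrm{tr}(B_uJ_u)\le\frac12$ for some $u$, the two biases of $x'B_ux$ differ by at least $h/2$, so one MISE is at least $h^2/16$. Otherwise the Cauchy–Schwarz inequality shows that every $x'B_ux$ has variance $2\|B_u\|_F^2\ge1/(4n)$ under white noise. The MISE is then at least $R^d/(4n)$. Both bounds have the order in (3.7). □

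On a cube, (3.7) is attained by keeping the $\bar c_u$ with $|u|\le R$, as Lemma 1 with $s=0$ shows. This rate is slower than both terms in (3.1).

## 4. OPTIMAL DESIGNS

A cube observes about $n$ lags about $n$ times each. Under (3.6) it pays to observe longer lags, even if less often. The limit on doing so is that every design has

$$\sum_uN_u=n^2. \tag{4.1}$$

**Lemma 3** *Under Assumption 3, if $R\ge4$ and*

$$\sum_{R/2<|u|\le R}N_u\le\tfrac14R^{2q+d}\log R, \tag{4.2}$$

*then $\tau(A)\ge R^{-2q}$.*

**Proof:** Put $\tau=R^{-2q}$. The sum in (4.2) is over $D\ge(2R-1)^d-(R+1)^d\ge R^d/2$ lags, all in $U(\tau)$. The average of $\tau N_u$ over them is at most $\frac12\log R$. The function $g(y)=e^{-y}/y$ is convex and decreasing, and $\tau^2\omega_u^2\le\tau$ on $U(\tau)$. By Jensen's inequality,

$$S(\tau)/\tau\ge\sum_{R/2<|u|\le R}g(\tau N_u)\ge Dg(\tfrac12\log R)\ge R^{d-1/2}/\log R\ge1.$$

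Now use (2.3). □

Our designs consist of a full grid and several coarse ones. In this section let

$$M=\lfloor(n/2)^{1/d}\rfloor,\qquad Q=\{1,\dots,M\}^d,\qquad T(r,l)=l\mathbb Z^d\cap[-2r,2r]^d,$$

for $r\ge M$ and integers $1\le l\le M$. The set $T(r,l)$ has at most $(5r/l)^d$ sites. If $|u|\le r$, at least $\lfloor M/l\rfloor^d$ sites $t\in Q$ have $t+u\in T(r,l)$. Thus any design containing $Q$ and $T(r,l)$ has

$$N_u\ge(M/2)^d\ \text{ for }|u|\le M/2,\qquad N_u\ge\{M/(2l)\}^d\ \text{ for }|u|\le r. \tag{4.3}$$

A design with fewer than $n$ sites is completed arbitrarily.

**Theorem 4** *Under Assumptions 1–3,*

$$\inf_{|A|=n}\rho(A)\asymp a_n+e_n. \tag{4.4}$$

*This has order $a_n$ if $d<(2+2\sqrt2)q$. Otherwise it has order $e_n$, and $e_n/a_n\to\infty$.*

**Proof:** Put $R=(n^2/\log n)^{1/(2q+d)}$, so that $e_n=R^{-2q}$. By (4.1), every design satisfies (4.2) with $R$ replaced by a sufficiently large constant multiple of $R$. The lower bound follows from Lemma 3 and Theorems 1 and 2.

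If $d\le2q$, then $M^{-2q}\le C/n\le Ca_n$, and $Q$ alone attains the upper bound by Theorem 2. Suppose that $d>2q$, so that $R/M\to\infty$ and $R/M^2\to0$. For a constant $\Lambda\ge1$ take

$$A=Q\cup\bigcup_rT(r,l_r),\qquad l_r=\left\lceil\Lambda\frac RM\left(\frac rR\right)^{2q/d}\right\rceil, \tag{4.5}$$

where $r$ runs through those of $M,2M,4M,\dots$ that are less than $2R$. The number rounded up in (4.5) is at least 1, so rounding at most doubles it. In particular $l_r\le4\Lambda R/M\le M$ for large $n$. The coarse grids contain at most

$$(5M/\Lambda)^d\sum_r(r/R)^{d-2q}\le n/2$$

sites if $\Lambda$ is large enough, because the sum is geometric.

If $M/2<|u|\le R$, one of the $r$ satisfies $|u|\le r<2|u|$. Then (4.3) gives $N_u\ge cn^2R^{2q-d}|u|^{-2q}$, that is,

$$e_n^2|u|^{2q}N_u\ge c\log n. \tag{4.6}$$

Let $\tau=a_n+\Lambda'e_n$, where $\Lambda'\ge1$ is another constant. Every lag in $U(\tau)$ has $|u|\le R$. Those with $|u|\le M/2$ contribute at most $Ca_n$ to $S(\tau)$, by (3.3) and (4.3). The others have $N_u\ge1$, so there are at most $n^2$ of them. By (4.6), each contributes at most $n^{-3}$ if $\Lambda'$ is large enough. Hence $S(\tau)\le Ca_n$, and the upper bound follows from (2.3) and Theorem 1.

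Finally, $4q/(2q+d)\le(2q+d)/(2q+2d)$ if and only if $d^2-4qd-4q^2\ge0$. This gives the last assertions. □

The density of the coarse grids in (4.5) falls off like $r^{-2q}$. The design improves on every rectangular grid by a power of $n$ whenever (3.6) holds. Apart from its logarithm, $e_n$ is the classical rate (3.7) with the number of sites replaced by the number of pairs. Table 1 compares the exponents, which depend only on $d/q$.

**Table 1.** Exponent $\nu$ in the best worst-case MISE rate $n^{-\nu}$. An asterisk indicates the additional logarithmic factor in $e_n$.

| $d/q$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Quadratic estimates, best design | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |
| All estimates, cube | 2/3 | 5/8 | 1/2 | 2/5 | 1/3 |
| All estimates, best design | 2/3 | 5/8 | 3/5 | 4/7* | 1/2* |
| No edge effect ($a_n$) | 2/3 | 5/8 | 3/5 | 7/12 | 4/7 |

The design (4.5) depends on $q$. In the range where $e_n$ dominates this cannot be avoided, and we can find the order of the loss from not knowing $q$. Write $\rho_q(A)$ to show the dependence, and put

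$$e_n^*(q)=(n^{-1}\log n)^{4q/(2q+d)}=e_n(\log n)^{2q/(2q+d)}.$$

**Theorem 5** *Under Assumptions 1–3, let $0<q_1<q_2<d/(2+2\sqrt2)$. With constants depending on $K,L,d,q_1,q_2$,*

$$\inf_{|A|=n}\ \sup_{q_1\le q\le q_2}\frac{\rho_q(A)}{e_n^*(q)}\asymp1. \tag{4.7}$$

*The upper bound is attained by a design and an estimate neither of which depends on $q$.*

**Proof:** Put $R_q=(n/\log n)^{2/(2q+d)}$, so that $e_n^*(q)=R_q^{-2q}$. Let $\Lambda\ge1$. As $q$ ranges over $[q_1,q_2]$, the number $R=\Lambda R_q$ passes through at least $c\log n$ powers of 2, with $c$ independent of $\Lambda$. The corresponding sets $\{R/2<|u|\le R\}$ are disjoint. By (4.1), the $N_u$ sum to at most $n^2/(c\log n)$ over one of them. The right side of (4.2) is at least $c\Lambda^dn^2/\log n$, so (4.2) holds for that set if $\Lambda$ is large enough. Lemma 3 and Theorem 1 give the lower bound.

For the upper bound use the union in (4.5), but with

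$$l_r=\lceil\Lambda(\log n)^{1/d}r/M\rceil,$$

and with all $r=M,2M,4M,\dots$ for which $l_r\le M$. There are $O(\log n)$ coarse grids, each with at most $(5M/\Lambda)^d/\log n$ sites. Their total is at most $n/2$ for a suitable $\Lambda$ depending only on $d$. For large $n$, (4.3) gives

$$N_u\ge\frac{cn^2}{|u|^d\log n},\qquad M/2<|u|\le R_{q_1}. \tag{4.8}$$

Put $s_u=(3\log n/N_u)^{1/2}$. Estimate $\gamma_u$ by $\hat\gamma_u(s_u)$ if $s_u\le1$, and by zero otherwise. Since $|\gamma_u|\le1$ and at most $n^2$ lags are observed, Lemma 1 gives

$$\mathrm{MISE}\le C\sum_u\min(\gamma_u^2,s_u^2)+C/n.$$

We split the sum into four ranges, with $m$ as in the proof of Theorem 2. The lags with $|u|\le m$ contribute at most $Cm^d\log n/n$. Those with $m<|u|\le M/2$ contribute at most $\sum s_u|\gamma_u|\le Cm^{-q}(\log n/n)^{1/2}$. Both bounds are $O(a_n\log n)$, which is $O(e_n^*(q))$ uniformly in $q$ by the restriction on $q_2$. For $M/2<|u|\le R_q$, (4.8) and $d>2q$ give

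$$s_u|u|^{-q}\le CR_q^{d/2-q}\,n^{-1}\log n=CR_q^{-2q},$$

so these lags contribute at most $CLR_q^{-2q}$. The remaining lags contribute at most $L^2R_q^{-2q}$. □

The choice of sites matters still more for weights of product form. Such weights arise in the cross terms of the bias of product kernels (see Robinson, 2005, equations (2.12) and (2.14)). Put $\langle u\rangle=\prod_j\max(1,|u_j|)$.

**Assumption 4:** $\omega_u=\langle u\rangle^q$ for $u\ne0$, where $q\ge1$.

**Theorem 6** *Under Assumptions 1, 2 and 4, every rectangular grid has $\rho(A)\ge cn^{-2q/d}$, whereas*

$$\inf_{|A|=n}\rho(A)\asymp b_n=n^{-(2q+1)/(2q+2)}(\log n)^{q(d-1)/(q+1)}. \tag{4.9}$$

**Proof:** The argument for (3.5) uses a lag on a coordinate axis, so it applies unchanged and gives the first assertion.

By induction on $d$, the number of lags with $\langle u\rangle\le y$ has order $y(1+\log y)^{d-1}$ for $y\ge1$. Take $y=(b_n^2n)^{-1/(2q)}$, for which $y(\log n)^{d-1}=nb_n$. The lags with $\langle u\rangle\le y$ belong to $U(b_n)$, and each contributes at least $1/(en)$ to $S(b_n)$. Thus $S(b_n)\ge cb_n$ for every design. Conversely, if $N_u\ge cn$ throughout $U(b_n)$, then splitting $\langle u\rangle/y$ into dyadic ranges gives

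$$S(b_n)\le Cn^{-1}\sum_u\exp\{-c(\langle u\rangle/y)^{2q}\}\le Cb_n.$$

By (2.3) and Theorem 1, it remains to construct a design with this property.

Put $k=4d$. Take the union of rectangular grids with sides $\lfloor n^{i_j/k}/k\rfloor$, one for each vector of positive integers $(i_1,\dots,i_d)$ with sum $k$. There are at most $k^d$ grids, each with between $cn$ and $n/k^d$ sites. If $u\in U(b_n)$, then $\langle u\rangle\le n^{1/2}$, so $\max(1,|u_j|)=n^{v_j}$ with $\sum_jv_j\le\frac12$. Since $\sum_j(\lceil kv_j\rceil+1)\le k$, one of the grids has $i_j\ge kv_j+1$ for all $j$. For large $n$ its sides are at least $2|u_j|$, and so $N_u\ge cn$. □

Under Assumption 4, then, the deterioration of the exponent with $d$ is due entirely to the shape of the design. For $q=1$, rectangular grids lose a power of $n$ as soon as $d\ge3$.

## 5. FINAL COMMENTS

1. The estimate (2.12) can be negative. Its positive part is at least as close to $f$ at every frequency, so the upper bounds in Theorems 1, 2 and 4–6 are attained by non-negative estimates.

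2. An unknown mean does not change the rates. Subtracting the sample mean $\bar x$ alters $\bar c_u$ by $\bar x^2-\bar x(\bar x_{(1)}+\bar x_{(2)})$, where $\bar x_{(1)}$ and $\bar x_{(2)}$ are the averages of the $x_t$ and the $x_{t+u}$ in (1.3). Each of the three averages is over at least $N_u$ sites. By Assumptions 1 and 2, each exceeds $C(z/N_u)^{1/2}$ in absolute value with probability at most $2e^{-z}$. Thus (2.6) persists with a larger $C_0$ and with $8e^{-z}$ on the right, which suffices for Lemma 1. More generally, the upper bounds use Assumption 1 only through (2.6).

3. One might choose each new site after seeing the earlier observations. Under Assumptions 1–3 the minimax MISE is still at least $cn^{-4q/(2q+d)}$, which is $e_n$ without its logarithm. The argument is in the spirit of Arias-Castro, Candès and Davenport (2013).

   Put $R=n^{2/(2q+d)}$ and $h=\frac14\min(L,1)R^{-q}$. Let $V$ contain one member of each pair $\pm u$ with $0<|u|\le R$. Let $P_0$ and $P_u$ be the laws of the successive observations $y=(y_1,\dots,y_n)'$ under the two fields in the proof of Theorem 3. Under $P_0$ the $y_i$ are independent standard normal. The density of $P_u$ at $y$ is the $\mathcal N(0,I+hJ_u)$ density, with $J_u$ formed from the sites actually chosen. We have

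   $$\log\det(I+hJ_u)\le0,\qquad(I+hJ_u)^{-1}\le I-hJ_u+2h^2J_u^2.$$

   Also $E_0y'J_uy=0$, because $y_i$ is independent of the first $i$ sites and the earlier observations. Hence $\mathrm{KL}(P_0,P_u)\le h^2E_0\|J_uy\|^2$. Each row of $J_u$ has at most two ones, and each pair of sites is marked by at most one $u\in V$, so $\sum_{u\in V}\|J_uy\|^2\le2n\|y\|^2$. Since $|V|\ge R^d/2$, some $u$ has $\mathrm{KL}(P_0,P_u)\le4h^2n^2/R^d\le\frac14$. Pinsker's inequality then gives a worst-case MISE of at least $ch^2$. We do not know whether sequential choice can remove the logarithm.

4. Our results concern worst-case risk. In the edge-dominated cases the least favourable fields have weak correlations at a few distant lags. Condition (1.2) permits this, whereas an assumption of regular decay would exclude it. We have not studied the sample sizes at which (4.5) begins to outperform a cube.
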